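\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\s}{\boldsymbol{\sigma}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\title{A Short Proof that Simple is Near Optimal\\ in Security Games with Fines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agency that polices fraud must divide a few officers among many locations, knowing that users will react to its choice. Jalota, Ostrovsky, and Pavone modeled this task as a security game with fines, finitely many user types, a single budget of $R$ resources, and ties broken in the administrator's favor. For both payoff and revenue maximization, they showed that optimal strategies are in general NP-hard to compute, that greedy algorithms attain half of the optimum, and that the same algorithms with $R+1$ resources attain at least the optimum for $R$ resources.

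We give a short, self-contained proof of these statements for the same algorithms. Both guarantees follow from one Lagrange multiplier inequality of the kind used by Everett and Fox, in which resources are priced at the slope where the greedy algorithm stops. The proof solves no relaxation, uses no structure of optimal strategies, and never compares two runs of the algorithm. Both hardness results follow from the equality case of such an inequality at price one.
\end{abstract}

\section{Introduction}

Drivers park without permits, commuters jump queues, and firms ignore environmental rules when they expect to gain more than they will lose in fines. Frequent inspection removes this incentive, but an enforcement agency can seldom inspect every location frequently. It must therefore decide where its resources will do the most good.

Jalota, Ostrovsky, and Pavone~\cite{JOP} study this decision as a game between an administrator and users. Each user stops committing fraud once the probability of inspection passes a threshold, so the administrator's objective is discontinuous and, in the case of fine revenue, not even monotone. Their main result is that optimal strategies are hard to compute, yet simple greedy strategies are near optimal. Its proof is spread over nine lemmas, a proposition, and a corollary, and treats the two objectives separately. In this work, we show that putting a price on resources replaces this machinery.

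\subsection{Our Contributions}

We prove the three parts of the main result of~\cite{JOP} in the model of that paper, which has finitely many user types, one budget constraint, and ties broken in the administrator's favor (Section~\ref{sec:model}).

First, in Section~\ref{sec:hard}, we prove that payoff maximization is NP-hard with one user type per location and that revenue maximization is NP-hard with two~\cite[Theorems 2 and 6]{JOP}. We choose the instances so that, at a price of one per resource, each location has exactly two best spending levels. Both directions of each reduction then follow at once.

Next, in Section~\ref{sec:greedy}, we prove the half approximation~\cite[Theorems 3, 7, and 11]{JOP} and the resource augmentation guarantee~\cite[Theorems 4, 8, and 12]{JOP}, for both objectives and any finite number of types. This includes the sharper form noted in~\cite{JOP}, in which the extra budget is only the largest threshold $\tau\le 1$. After checking that the segments used by the algorithm have their endpoints on the graph of the objective, we need a single inequality, and each guarantee is a few lines from it.

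Finally, the argument has two by-products. It shows that the greedy algorithms attain at least a $1-\tau/R$ fraction of the optimum with no extra resources. It also avoids a step in the original augmentation proof that can fail for small budgets (Appendix~\ref{apdx:example}). We do not revisit the other results of~\cite{JOP}, such as the approximation scheme and the extensions to contracts and quotas.

\section{Related Literature} \label{sec:related}

Stackelberg security games are a standard model for deploying scarce security resources~\cite{Tambe,Kiekintveld}, and resource augmentation is a standard way to evaluate simple algorithms~\cite{Roughgarden}. The game, the algorithms, and the three theorems below are due to Jalota et al.~\cite{JOP}, and we know of no proof for this game other than theirs. For homogeneous payoffs, they characterize an optimal strategy and compare it with a fractional knapsack problem. For heterogeneous revenue, they prove by an exchange argument that an auxiliary algorithm solves a concave relaxation, and then show that the relaxation is inexact at no more than one location. The heterogeneous payoff case is stated by analogy. Unlike that analysis, ours examines only the allocation that the algorithm has actually computed. Our reductions keep their use of Partition and their thresholds and budgets, but change the payoffs and user counts and drop an auxiliary location.

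Greedy allocation along concave hulls is classical for the multiple-choice knapsack problem~\cite{SinhaZoltners,Zemel}. So are the device of obtaining a half approximation by comparing the greedy solution with a single item, and the improvement of this bound when items are small~\cite{KPP}. Udell and Boyd~\cite{UdellBoyd} bound the error of such relaxations for general separable problems. The closest recent arguments are those of Pawlewicz~\cite[Proposition 3]{Pawlewicz} and Vaughn~\cite[Section 4.1]{Vaughn}, who show that a greedy hull solution of a multiple-choice knapsack instance is optimal at its own weight. Both pass through the optimality of the greedy rule for the fractional relaxation, a step that we do not need.

Methodologically, we follow Everett~\cite{Everett}, who observed that an allocation maximizing value minus a price times spending is optimal for the amount it spends, whatever the shape of the objective. Fox~\cite{Fox} applied this principle to incremental allocation. Lemma~\ref{lem:price} is an instance of their idea, which we prove directly and do not claim as new. Our contribution is to show that this idea suffices for the approximation, augmentation, and hardness results of~\cite{JOP}. The only outside result we invoke is the NP-completeness of Partition~\cite{Karp}.

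\section{Model and Preliminaries} \label{sec:model}

This section recalls the game of~\cite{JOP} and records the properties of its objectives that we use.

\subsection{Parameters and Strategies}

There is a finite set $L$ of locations, a finite set $\I$ of user types, and a fine $k$. At location $l$, type $i$ consists of $\Lambda_l^i$ users, each of whom gains $d_l^i$ from fraud, and preventing their fraud is worth $p_l^i$ to the administrator. All parameters are nonnegative, and $d_l^i+k>0$.

An administrator with $R>0$ resources commits to inspection probabilities $\s$ in
\[
\Omega_R=\{\s\in[0,1]^L : |\s|\le R\},\qquad\text{where } |\s|=\sum_{l\in L}\sigma_l .
\]
A user of type $i$ at location $l$ then receives $(1-\sigma_l)d_l^i-\sigma_l k$ from fraud and zero from compliance. The user thus commits fraud when $\sigma_l$ is below the \emph{threshold}
\[
\tau_l^i=\frac{d_l^i}{d_l^i+k}
\]
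and complies when $\sigma_l$ is above it. At the threshold, the tie is broken in the administrator's favor. We write $\tau_l=\max_i\tau_l^i$ and $\tau=\max_l\tau_l\le 1$.

\subsection{Administrator Objectives}

Given these responses, inspecting location $l$ with probability $z$ yields the \emph{revenue} and \emph{payoff}
\[
Q_l(z)=kz\sum_{i:\,z\le\tau_l^i}\Lambda_l^i,
\qquad
P_l(z)=\sum_{i:\,z\ge\tau_l^i}p_l^i+z\sum_{i:\,z<\tau_l^i}p_l^i .
\]
To treat both objectives together, let $f_l=Q_l$ for all $l$ or $f_l=P_l$ for all $l$, and put
\[
F(\s)=\sum_{l\in L}f_l(\sigma_l),\qquad \OPT(R)=\max_{\s\in\Omega_R}F(\s).
\]
Three properties can be read off the formulas.
\begin{enumerate}
\item[(F1)] $f_l$ is nonnegative.
\item[(F2)] $f_l$ is affine on every open interval containing no threshold, and its value at each point is at least its one-sided limits there.
\item[(F3)] $f_l(z)\le f_l(\tau_l)$ for $z>\tau_l$.
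\end{enumerate}
By (F2), $F$ is upper semicontinuous, so its maxima over compact sets are attained.

\section{NP-Hardness of Payoff and Revenue Maximization} \label{sec:hard}

This section shows that neither objective can be maximized in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}[NP-Hardness] \label{thm:hard}
Computing an optimal administrator strategy is NP-hard for payoff maximization with any fixed $|\I|\ge1$, and for revenue maximization with any fixed $|\I|\ge2$.
\end{theorem}

\begin{proof}
We reduce from Partition, which is NP-complete~\cite{Karp}. After scaling, it asks whether given positive rationals $u_1,\dots,u_n$ with $n\ge2$ and sum $1$ admit a set $S$ with $\sum_{l\in S}u_l=\frac12$. Create one location for each number and let $k=1$. Any rational threshold $\theta\in(0,1)$ is realized by the benefit $d=\theta/(1-\theta)$.

\emph{Payoff.} Let $R=\frac12$, and give location $l$ one type with threshold $u_l$ and payoff $u_l$. Then $P_l(z)$ equals $u_lz$ for $z<u_l$ and $u_l$ for $z\ge u_l$. As $u_l<1$, we have $P_l(z)\le z$, with equality exactly when $z\in\{0,u_l\}$. Hence, for $\s\in\Omega_R$,
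\[
F(\s)\le|\s|\le\tfrac12 .
\]
Equality holds throughout exactly when $\s$ equals $u_l$ on some set $S$, vanishes elsewhere, and $\sum_{l\in S}u_l=\frac12$.

\emph{Revenue.} Let $R=\frac34$, and give location $l$ one user with threshold $u_l/2$ and two users with threshold $u_l$. Then $Q_l(z)$ equals $3z$ on $[0,u_l/2]$, equals $2z$ on $(u_l/2,u_l]$, and vanishes afterward. So $Q_l(z)\le u_l+z$, with equality exactly when $z\in\{u_l/2,u_l\}$. Hence, for $\s\in\Omega_R$,
\[
F(\s)\le 1+|\s|\le\tfrac74 .
\]
Equality holds throughout exactly when $\s$ equals $u_l$ on some set $S$, equals $u_l/2$ elsewhere, and $\frac12+\frac12\sum_{l\in S}u_l=\frac34$, that is, $\sum_{l\in S}u_l=\frac12$.

In each case, an optimal strategy meets the stated bound if and only if the Partition instance has a solution. Adding types with $\Lambda_l^i=p_l^i=0$ changes neither objective, which covers larger $|\I|$.
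\end{proof}

\section{Greedy Algorithm for Payoff and Revenue Maximization} \label{sec:greedy}

This section describes the greedy algorithm (Section~\ref{sec:alg}), proves the price inequality (Section~\ref{sec:price}), and deduces the guarantees (Section~\ref{sec:guarantees}). We denote the algorithm's budget by $B$, since it may exceed the budget $R$ of the benchmark.

\subsection{The Algorithm} \label{sec:alg}

Let $t_l=\min\{B,\tau_l\}$. Following~\cite{JOP}, the \emph{monotone concave upper approximation} (MCUA) $g_l$ is the smallest concave nondecreasing function on $[0,t_l]$ that is at least $f_l$. We extend it by setting $g_l(z)=g_l(t_l)$ for $z>t_l$.

\begin{lemma}[Shape of the MCUA] \label{lem:shape}
The function $g_l$ is concave and piecewise linear on $[0,\infty)$, equals $f_l$ at $0$ and at each of its corners, and is at least $f_l$ on $[0,\min\{B,1\}]$.
\end{lemma}

\begin{proof}
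Mark the points of the graph of $f_l$ over $0$, over $t_l$, and over the thresholds in between. Follow the upper boundary of their convex hull from the left until it first reaches its greatest height, and then continue horizontally. This defines a concave, nondecreasing, piecewise linear function $g$ that lies on or above all marked points, and whose starting point and corners are marked. Every concave nondecreasing upper bound on $f_l$ over $[0,t_l]$ is therefore at least $g$ there. Conversely, by (F2), the graph of $f_l$ between consecutive marked points lies on or below their chord, and hence on or below $g$. Thus $g=g_l$. Finally, if $t_l<z\le\min\{B,1\}$, then $t_l=\tau_l$, and (F3) gives $f_l(z)\le f_l(t_l)\le g_l(z)$.
\end{proof}

A \emph{segment} is a maximal linear piece of some $g_l$ with positive slope, and its \emph{width} is its horizontal length. The segments of location $l$ lie over $[0,t_l]$, so all widths are at most $\tau$. We write $\ALG(B)$ for the objective value of the strategy returned by Algorithm~\ref{alg:greedy}.

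\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{Step 1 (greedy allocation).} List the segments of all locations by decreasing slope, breaking ties arbitrarily. Starting from $\x=\mathbf 0$, take the segments in order, adding the width of each to the coordinate of its location. Stop when the list ends or when the next segment has width greater than $B-|\x|$. In the latter case, call that segment \emph{blocked}.\;
\textbf{Step 2 (single location).} Let $\s'$ maximize $F$ among the strategies in $\Omega_B$ with at most one nonzero coordinate.\;
\textbf{Step 3.} Return whichever of $\x$ and $\s'$ has the larger value of $F$.\;
\caption{Greedy Algorithm of~\cite{JOP} with Budget $B$}
\label{alg:greedy}
\end{algorithm}

For revenue, this is Algorithm~4 of~\cite{JOP}. For payoff, Algorithms~2 and~7 of~\cite{JOP} additionally spend the resources left over in Step~1, which cannot hurt because $P_l$ is nondecreasing. All lower bounds on $\ALG(B)$ below therefore hold for those three algorithms (see Appendix~\ref{apdx:match} for the comparison).

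\subsection{The Price Inequality} \label{sec:price}

Let $\x$ be the allocation at the end of Step~1. Let $\lambda$ be the slope of the blocked segment, with $\lambda=0$ if there is none. If resources cost $\lambda$ per unit, then no location can improve on its greedy allocation.

\begin{lemma}[Price Inequality] \label{lem:price}
Every $\s\in\Omega_B$ satisfies
\begin{equation} \label{eq:price}
F(\s)\le F(\x)+\lambda\,(|\s|-|\x|).
\end{equation}
\end{lemma}

\begin{proof}
Fix a location $l$. Its segments have strictly decreasing slopes, so they are taken from left to right, and $x_l$ is $0$ or a corner of $g_l$. The segments to the left of $x_l$ were taken, so their slopes are at least $\lambda$. The remaining segments and the horizontal tail have slopes at most $\lambda$. Hence $g_l(z)-\lambda z$ is largest at $z=x_l$, and Lemma~\ref{lem:shape} gives
\[
f_l(\sigma_l)-\lambda\sigma_l\;\le\; g_l(\sigma_l)-\lambda\sigma_l\;\le\; g_l(x_l)-\lambda x_l\;=\;f_l(x_l)-\lambda x_l .
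\]
Summing over $l$ proves~\eqref{eq:price}.
\end{proof}

\subsection{Approximation and Resource Augmentation Guarantees} \label{sec:guarantees}

It remains to bound the last term of~\eqref{eq:price}. With equal budgets, a single location pays for it.

\begin{theorem}[1/2 Approximation] \label{thm:half}
For either objective and any finite set of user types, $\ALG(R)\ge\frac12\OPT(R)$.
\end{theorem}

\begin{proof}
Take $B=R$. If no segment is blocked, then $\lambda=0$ and $\x$ is optimal by~\eqref{eq:price}. Otherwise, the blocked segment runs from $x_j$ to $x_j+w$ at some location $j$, where $w>R-|\x|$. Its endpoints lie on the graph of $f_j$ by Lemma~\ref{lem:shape}, so~\eqref{eq:price} gives
\[
\OPT(R)-F(\x)\;\le\;\lambda w\;=\;f_j(x_j+w)-f_j(x_j)\;\le\;F(\s').
\]
The last step uses (F1) and the fact that spending $x_j+w\le t_j$ at location $j$ alone is feasible. Thus $\OPT(R)\le F(\x)+F(\s')\le2\,\ALG(R)$.
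\end{proof}

With an extra budget of $\tau$, the last term of~\eqref{eq:price} is no longer positive.

\begin{theorem}[Resource Augmentation Guarantee] \label{thm:aug}
For either objective and any finite set of user types, $\ALG(B)\ge\OPT(R)$ whenever $B\ge R+\tau$. In particular, $\ALG(R+1)\ge\OPT(R)$.
\end{theorem}

\begin{proof}
Let $\s\in\Omega_R\subseteq\Omega_B$. Either $\lambda=0$, or a segment of width at most $\tau$ is blocked, in which case $|\x|>B-\tau\ge R\ge|\s|$. In both cases,~\eqref{eq:price} gives $F(\s)\le F(\x)\le\ALG(B)$.
\end{proof}

This completes the proof of the main result. The same inequality also yields the analogue of the small-items bound for knapsack problems, which covers the budgets between $R$ and $R+\tau$.

\begin{corollary}[Guarantee for Intermediate Budgets] \label{cor:between}
For either objective, any finite set of user types, and any $B\ge R$,
\[
\ALG(B)\ge\min\Big\{1,\frac{B-\tau}{R}\Big\}\,\OPT(R).
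\]
\end{corollary}

\begin{proof}
If $\lambda=0$ or $|\x|\ge R$, then~\eqref{eq:price} gives $F(\x)\ge\OPT(R)$. Otherwise $B-\tau<|\x|<R$. Taking $\s=\mathbf 0$ in~\eqref{eq:price} and using (F1) shows that $\lambda|\x|\le F(\x)$. Applying~\eqref{eq:price} to an optimal strategy in $\Omega_R$, we conclude that
\[
(B-\tau)\,\OPT(R)\le|\x|\,\OPT(R)\le|\x|\,F(\x)+\lambda|\x|\,(R-|\x|)\le R\,F(\x). \qedhere
\]
\end{proof}

For $B=R$, Corollary~\ref{cor:between} improves on Theorem~\ref{thm:half} as soon as $R>2\tau$. For instance, an administrator with ten officers obtains at least $90\%$ of the optimum without recruiting another.

\section{Conclusion and Future Work}

We derived the hardness, half approximation, and resource augmentation results of~\cite{JOP} by pricing resources and examining one location at a time. The greedy algorithm supplies the price for its own analysis, and the hard instances are those in which every location is indifferent between two spending levels at a common price.

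Our argument uses one price because there is one budget. A natural next step is to ask whether one price per quota gives a similarly short analysis of the hierarchical constraints studied in~\cite[Section 8]{JOP}.

\appendix

\section{Correspondence with the Original Algorithms} \label{apdx:match}

Algorithms~2, 4, and~7 of~\cite{JOP} share Steps~2 and~3 with Algorithm~\ref{alg:greedy}, so only their first steps need to be compared.

\paragraph{Heterogeneous revenue (Algorithm 4):} Its first step is our Step~1. We do not count a horizontal piece of the MCUA as a segment, since spending on it gains nothing and may lose revenue. This agrees with~\cite[Appendix B.8]{JOP}, where the MCUA is treated as strictly increasing.

\paragraph{Heterogeneous payoff (Algorithm 7):} Its first step takes the same segments in full and then assigns the remaining budget to the blocked segment, if there is one. The result is at least $\x$ in every coordinate. Since each $P_l$ is nondecreasing, its payoff is at least $F(\x)$.

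\paragraph{Homogeneous payoff (Algorithm 2):} Its first step sorts locations by decreasing $P_l(t_l)/t_l$ and gives each in turn $\min\{r,\tau_l\}$, where $r$ is the remaining budget. As $r\le B$, this amount equals $\min\{r,t_l\}$. Locations with $t_l=0$ consume nothing, and those with zero payoff come last. At every other location, the MCUA has the single segment from $(0,0)$ to $(t_l,P_l(t_l))$, with slope $P_l(t_l)/t_l$ and width $t_l$. So the result is again at least $\x$ in every coordinate, and its payoff is at least $F(\x)$.

\section{Dependence of the Greedy Order on the Budget} \label{apdx:example}

The augmentation proof in~\cite[Appendix B.5]{JOP} uses the assertion that the greedy allocation with $R+1$ resources is at least the one with $R$ resources in every coordinate. This holds when $R\ge\tau$ and ties are broken consistently, because the two runs then use the same list. For smaller $R$, the values $t_l$ change with the budget, and the assertion can fail.

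Consider payoff maximization with three locations, one type at each, thresholds $(0.1,0.55,0.55)$, and payoffs $(1,6,6)$. With budget $0.1$, the slopes are $(10,6,6)$ and the greedy allocation is $(0.1,0,0)$. With budget $1.1$, the slopes are $(10,\frac{120}{11},\frac{120}{11})$ and the greedy allocation is $(0,0.55,0.55)$, so the first location loses its resources. The guarantee itself is unaffected: the proof of Theorem~\ref{thm:aug} uses only the run with the larger budget and is valid for every $R>0$.

\end{document}
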